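\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SA}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Stochastic Approximation on Singular Constraint Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ODE method is established for stochastic approximation on an arbitrary finite intersection of closed subanalytic sets, when the projection onto the intersection is replaced by projections onto the individual sets, taken in any order and possibly under-relaxed. No convexity, smoothness, transversality or error bound is assumed, and the vector field need not be a gradient. Bounded iterates that keep returning to a fixed neighborhood of the intersection are shown to converge to it and to follow the vector field projected on its strata. The proof rests on a geometric theorem: near each common point of finitely many closed subanalytic sets, there is a strongly convex function with Lipschitz gradient that is decreased by the nearest point projections onto all of them.
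\end{abstract}

\section{Introduction}

Stochastic approximation (SA) \cite{RM} follows a vector field $H$ that can only be sampled with noise. When the iterates are constrained to a set $\SA$, the classical scheme projects onto $\SA$ after each step and is analyzed through a projected ordinary differential equation (ODE) \cite{KC,Borkar}. Often, however, $\SA=\SA_1\cap\dots\cap\SA_m$, and only the projections $P^i$ onto the individual sets can be computed. Building on \cite{MB,SB}, Shah \cite{Shah} proposed the iteration
\begin{equation}\label{shah}
x_{k+1}=(1-\gamma_k)x_k+\gamma_k f(x_k)+a_k\big(H(x_k)+M_{k+1}\big),
\end{equation}
in which $f$ is an approximate retraction, such as a single sweep $P^m\circ\dots\circ P^1$. He took $\gamma_k=1$ for smooth manifolds and $a_k=o(\gamma_k)$ for nonsmooth sets. In both cases the iterates of $f$ are assumed to converge to the Euclidean projection onto $\SA$. In the second, $f$ must also be non-expansive, $\SA$ must be a proximal retract, and the sums $\sum\gamma_k\|f(x_k)-x_k\|$ over time windows of fixed length must tend to zero. This last condition already fails for $\SA=\{0\}\subset\R$, $f=0$ and $H=1$. It leaves open whether cheap projections lead to a projected ODE on the nonconvex and singular sets that occur in practice.

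The other results that we know of fall into three groups. For convex sets, incremental projection methods are well understood \cite{Nedic,WB,BH}. Their analysis uses Fej\'er monotonicity: no projection increases the distance to a feasible point. For manifolds, methods without exact retractions have been analyzed for regular constraints and clean intersections \cite{AVGA,CHH}; see also \cite{YGY}. For singular tame sets, the stochastic subgradient method converges when the exact projection onto $\SA$ is available \cite{DDKL}. The work on non-transversal alternating projections \cite{DIL,NR} concerns two sets and no vector field, and uses the gap between the sets as a potential. Sweeps through three or more sets have no such variational structure \cite{BCC}.

This paper makes two contributions. The first is the ODE method for (\ref{shah}) on arbitrary closed subanalytic sets $\SA_i$, and in particular on all closed semialgebraic sets (Theorem \ref{main}). None of the hypotheses listed above is needed. The projections may be taken in any order, and $H$ is any continuous vector field. Near $\SA$, the iterates become feasible and their limit paths solve
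\[
\dot x=\Pi_xH(x),
\]
where $\Pi_x$ projects onto the tangent space of the stratum through $x$. On an open dense subset of $\SA$ this is the projected ODE that \cite{Shah} obtains for manifolds.

The second contribution explains the first. We show that Fej\'er monotonicity holds locally for all subanalytic sets, once the squared distance is replaced by a suitable strongly convex function (Theorem \ref{fejer}). The gradient of this function is tangent to every stratum. For finite families of linear subspaces, functions with tangent gradients were used to study projections by Kirchheim, Kopeck\'a and M\"uller \cite{KKM}. Lipschitz contractions of subanalytic germs were constructed by Valette \cite{Valette}; what we need in addition is that the contraction be the gradient flow of a convex function. Our construction takes the use of Helly's theorem from Fefferman's work on Whitney's problem \cite{Fefferman}, and the gluing of convex functions from Richberg \cite{Richberg}.

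Section 2 states both theorems and derives the first from the second. Section 3 constructs the convex functions, and Section 4 lists some questions that remain.

We end this section with the facts from subanalytic geometry that will be used. A set or map is called \emph{definable} if it is globally subanalytic. Bounded subanalytic sets are definable. The first three facts below can be found in \cite{DM} and the last in \cite{Miller}.
\begin{enumerate}[label=(F\arabic*)]
\item A set described by a first order formula in definable sets is definable. A definable family of nonempty sets has a definable selection.
\item The members of a definable family have boundedly many connected components. A definable $C^1$ function on a definable manifold has finitely many critical values.
\item A definable function $g$ on $(0,t_0)$ is $C^1$ and of constant sign near $0$. If it is bounded, then $t\dot g(t)\to0$ as $t\downarrow0$.
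\item For a definable family of positive functions $g_L$ on intervals $(0,t_L)$, there is a finite set $\mathcal E\subset\mathbb Q$ such that each $g_L$ satisfies $g_L(t)\sim ct^\alpha$ as $t\downarrow0$, for some $c>0$ and $\alpha\in\mathcal E$.
\end{enumerate}
We write $B(x,r)$ for an open ball, $\bar B(x,r)$ for its closure, and $tB$ for the ball concentric with $B$ and $t$ times as large. Fix a large open ball $\Omega\subset\R^n$, with closure $X$.

\begin{defn}
A \emph{stratification} is a sequence of closed definable sets $X=X^n\supset\dots\supset X^0\supset X^{-1}=\emptyset$ such that each $X^j\setminus X^{j-1}$ is empty or a $C^2$ manifold of dimension $j$. The connected components of these manifolds are the \emph{strata}. We denote by $\T_x$ the tangent space at $x$ of the stratum through $x$, by $\Pi_x$ the orthogonal projection onto $\T_x$, and we set $\Pi_x^\perp=I-\Pi_x$. A vector field $\xi$ is \emph{tangent} if $\xi(x)\in\T_x$ at every point of its domain.
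\end{defn}

By the theorem of Mostowski and Parusi\'nski \cite{Mostowski,Par} (see also \cite{NV}), $X$ has a \emph{Lipschitz} stratification for which each $\SA_i\cap X$ is a union of strata. This means that if $X^{j-1}\subset W\subset X^j$, then a tangent field on $W$ with Lipschitz constant $L$, bounded by $K$ on the part of $W$ in the smallest nonempty $X^i$, extends to a tangent field on $X$ with Lipschitz constant $C(K+L)$. We fix such a stratification. Put $\rho_j(x)\doteq\min\{1,\dist(x,X^{j-1})\}$. Taking $W=X^{j-1}\cup\{p\}$ and a field that vanishes on $X^{j-1}$ gives the only property we need:
\begin{enumerate}
\item[(L)] There is a constant $C_0$ such that for $p\in X^j\setminus X^{j-1}$ and $e\in\T_p$, some tangent field $\xi$ on $X$ with $\xi(p)=e$ has Lipschitz constant at most $C_0\|e\|/\rho_j(p)$.
\end{enumerate}
In particular,
\begin{equation}\label{verdier}
\|\Pi_x^\perp\Pi_p\|\le C_0\|x-p\|/\rho_j(p),\qquad x\in X.
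\end{equation}
The left side equals $\|\Pi_x-\Pi_p\|$ when $\dim\T_x=j$.

\section{Stochastic Approximation with Sweeps of Projections}

Let $P^i(x)$ be the set of nearest points to $x$ in $\SA_i$.

\begin{defn}
A \emph{sweep} from $x$ is a finite sequence $u_0=x,u_1,\dots,u_N$, with $N\ge0$, such that $u_l\in P^{i_l}(u_{l-1})$ for some indices $i_l$. It \emph{visits} the sets $\SA_{i_1},\dots,\SA_{i_N}$, and its \emph{energy} is $\sum_l\|u_l-u_{l-1}\|^2$.
\end{defn}

At step $k$ we perform a sweep from $x_k$, with end point $f_k(x_k)$ and energy $E_k$. We then choose $\gamma_k\in[0,1]$ and set
\begin{equation}\label{scheme}
z_k=(1-\gamma_k)x_k+\gamma_kf_k(x_k),\qquad x_{k+1}=z_k+a_k\big(H(x_k)+M_{k+1}\big).
\end{equation}
Let $t_k=\sum_{i<k}a_i$. Our assumptions are as follows.
\begin{enumerate}[label=(A\arabic*)]
\item The sets $\SA_1,\dots,\SA_m\subset\R^n$ are closed and subanalytic, their intersection $\SA$ is nonempty, and $H:\R^n\to\R^n$ is continuous.
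\item The step sizes are deterministic and positive, with $\sum a_k=\infty$ and $\sum a_k^2<\infty$.
\item For some filtration $(\F_k)$, the iterate $x_k$, its sweep, $\gamma_k$ and $M_k$ are $\F_k$-measurable. Moreover $\mathbb E[M_{k+1}|\F_k]=0$, and $\mathbb E[\|M_{k+1}\|^2|\F_k]$ is bounded by a constant.
\item Almost surely, for each $i$ and each $T>0$,
\[
\sum_{k:\ t\le t_k\le t+T}\gamma_k\,\mathbf 1\{\text{sweep $k$ visits }\SA_i\}\longrightarrow\infty\quad\text{as }t\to\infty .
\]
\end{enumerate}
The order of the projections, their number, and the choice among nearest points may all depend on the past.

\medskip
\noindent\textbf{Example 1} \textit{(Schedules)}: Assumption (A4) holds if every sweep visits all the sets and $a_k=o(\gamma_k)$. This includes both choices of $\gamma_k$ in \cite{Shah}. With $\gamma_k=1$, it is enough to do a full sweep occasionally, at times $t_k$ whose gaps tend to zero. It is also enough to project at each step onto one set, drawn independently and uniformly. Indeed, if a window of fixed length contains $N$ steps, then $1/N$ is at most a constant times the sum of $a_k^2$ over the window, so Chebyshev's inequality and the Borel--Cantelli lemma give (A4).

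\medskip
\noindent\textbf{Example 2} \textit{(Structured Low Rank Matrices)}: Let $\SA_1$ be the matrices of rank at most $r$, for which $P^1$ is the truncated singular value decomposition, and let $\SA_2$ be an affine space. Example 6 of \cite{Shah} requires constant rank and a transversal intersection. Assumption (A1) requires neither. It still holds if one adds nonnegativity, sparsity, orthogonality or semidefiniteness constraints.

\medskip
The analysis depends on the following theorem, which is proved in Section 3. As usual, $C^{1,1}$ means that the gradient is Lipschitz, and Hessian bounds hold almost everywhere.

\begin{thm}\label{fejer}
There is a constant $\Lambda$ with the following property. For every $y\in\Omega$ and every sufficiently small $w\in\T_y$, there is a $C^{1,1}$ function $V$ on a ball about $y$ such that
\[
\nabla V(y)=w,\qquad I\preceq D^2V\preceq\Lambda I,\qquad \nabla V(x)\in\T_x\ \text{ for all }x .
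\]
\end{thm}

Suppose that $x$ and $p\in P^i(x)$ both lie in this ball. The stratum through $p$ is contained in $\SA_i$, so $x-p$ is orthogonal to $\T_p$, and hence to $\nabla V(p)$. Strong convexity then gives
\begin{equation}\label{descent}
V(p)\le V(x)-\tfrac12\|x-p\|^2 .
\end{equation}
For convex sets and $y\in\SA$, this is the familiar inequality satisfied by $\frac12\|\cdot-y\|^2$.

\subsection{Convergence Analysis}

Let $\bar x(\cdot)$ be the piecewise linear path with $\bar x(t_k)=x_k$. A \emph{limit path} is a locally uniform limit on $[0,\infty)$ of shifts $\bar x(s_N+\cdot)$, with $s_N\to\infty$.

\begin{thm}\label{main}
Assume (A1)--(A4), and let $\K\subset\Omega$ be compact. There is a neighborhood $U$ of $\SA\cap\K$, depending only on the sets, such that the following hold almost surely on the event
\[
\{x_k\in\K\text{ for all large }k\}\cap\{x_k\in U\text{ infinitely often}\}.
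\]
\begin{enumerate}[label=(\roman*)]
\item $\dist(x_k,\SA)\to0$.
\item For every $T>0$, $\ \sum_{k:\,t\le t_k\le t+T}\gamma_kE_k\to0$ as $t\to\infty$.
\item Every sequence of shifts $\bar x(s_N+\cdot)$ with $s_N\to\infty$ has a locally uniformly convergent subsequence. Every limit path is Lipschitz, lies in $\SA$, and satisfies
\begin{equation}\label{ode}
\dot x(t)=\Pi_{x(t)}H(x(t))\quad\text{for almost every }t .
\end{equation}
\end{enumerate}
If $\SA\subset\K$, the condition that $x_k\in\K$ for all large $k$ can be omitted.
\end{thm}

Some neighborhood $U$ is unavoidable, because projections onto nonconvex sets can cycle far from the intersection. Corollary \ref{lock} below shows that starting in $U$ suffices with high probability.

We first deal with the noise. Almost surely $\sum a_k^2\|M_{k+1}\|^2<\infty$, and for all $T>0$ and all continuous compactly supported vector fields $G$,
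\begin{equation}\label{noise}
\max_{l\ge k:\ t_l-t_k\le T}\Big|\sum_{i=k}^{l-1}a_i\langle G(z_i),M_{i+1}\rangle\Big|\longrightarrow0\quad\text{as }k\to\infty .
\end{equation}
For a countable uniformly dense family of fields $G$, this follows from the martingale convergence theorem. The same theorem, applied to $\sum a_i(\|M_{i+1}\|-\mathbb E[\|M_{i+1}\|\,|\F_i])$, shows that the sums of $a_i\|M_{i+1}\|$ over windows of length $T$ are bounded. Hence (\ref{noise}) extends to all $G$. From now on we fix a sample path for which these statements and (A4) hold.

For $y\in\Omega$, let $V_y$ be given by Theorem \ref{fejer} with $w=0$, normalized by $V_y(y)=0$. Then
\[
\tfrac12\|x-y\|^2\le V_y(x)\le\tfrac\Lambda2\|x-y\|^2,\qquad\|\nabla V_y(x)\|\le\Lambda\|x-y\| .
\]
Put $\kappa=\sqrt{2\Lambda}$, $h=1+\max_X\|H\|$ and $c=1/(8\kappa h)$. Choose $\sigma_y>0$ so small that $\bar B(y,2\kappa\sigma_y)$ lies in $\Omega$ and in the domain of $V_y$, and misses every $\SA_i$ that does not contain $y$.

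\begin{lem}\label{confine}
Let $y\in\Omega$ and $0<\sigma\le\sigma_y$. There is a deterministic $\beta>0$ such that the following hold for all large $k$ with $\|x_k-y\|\le\sigma$, and all $l\ge k$ with $t_l-t_k\le c\sigma$.
\begin{enumerate}[label=(\alph*)]
\item If $y\in\SA$, then $x_k,\dots,x_l$ and their sweeps lie in $\bar B(y,\kappa\sigma)$, and $\sum_{i=k}^{l-1}\gamma_iE_i\le2\Lambda\sigma^2$.
\item Suppose that the sweeps $k,\dots,l-1$ end in $X$ and that $\sum_{i=k}^{l-1}\gamma_iE_i\le\beta$. Then each of them that visits a set not containing $y$ has energy at least $\kappa^2\sigma^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $V=V_y$ and $W=\{V\le\Lambda\sigma^2\}\subset\bar B(y,\kappa\sigma)$. Let $x_i\in W$. Call its sweep \emph{short} if all its steps have length at most $\kappa\sigma$. By (\ref{descent}) and induction along the sweep, a short sweep stays in $W$. By convexity,
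\[
V(z_i)\le V(x_i)-\tfrac12\gamma_iE_i .
\]
If $y\in\SA$, every sweep from $W$ is short, since each point of $W$ is within $\kappa\sigma$ of all the sets. A sweep that visits a set not containing $y$ is not short.

If the sweep is not short, then $E_i\ge\kappa^2\sigma^2$. If it also ends in $X$, then $\|z_i-x_i\|\le\gamma_iE_i\operatorname{diam}X/(\kappa\sigma)^2$. So for small $\beta$, under the hypothesis of (b), such sweeps have $\|z_i-x_i\|\le\kappa\sigma/2$, and the sum of $V(z_i)-V(x_i)$ over them is at most $\Lambda\sigma^2/8$.

In both cases $x_{i+1}\in\bar B(y,2\kappa\sigma)$ when $i$ is large, and
\begin{equation}\label{taylor}
V(x_{i+1})\le V(z_i)+a_i\langle\nabla V(z_i),H(x_i)+M_{i+1}\rangle+\tfrac\Lambda2a_i^2\|H(x_i)+M_{i+1}\|^2 .
\end{equation}
If $x_k,\dots,x_{l-1}\in W$, summing and using (\ref{noise}) gives
\[
V(x_l)+\tfrac12\sum_{\text{short}}\gamma_iE_i\le\tfrac12\Lambda\sigma^2+2\Lambda\kappa\sigma h\cdot c\sigma+\tfrac18\Lambda\sigma^2+o(1)=\tfrac78\Lambda\sigma^2+o(1)
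\]
as $k\to\infty$. Thus $x_l\in W$ by induction on $l$, and both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $\alpha>0$, cover $\SA\cap\K$ by finitely many balls $B(y,\sigma)$ with $y\in\SA\cap\K$ and $\sigma\le\min\{\alpha,\sigma_y\}$. Let $U_\alpha$ be their union, and let $T_\alpha$ be $c$ times the smallest radius. Set $U=U_1$.

\medskip
\noindent\textit{Claim:} Let $\alpha,\tau>0$. If $k$ is large and $x_k\in U$, then every subinterval of $[t_k,t_k+T_1]$ of length $\tau$ contains a time $t_l$ with $x_l\in U_\alpha$.

\medskip
\noindent\textit{Proof.} Let $U'=U_\alpha$ if $\SA\subset\K$, and $U'=U_\alpha\cup(\R^n\setminus\K)$ otherwise. This is an open set containing $\SA$, and it suffices to find $x_l\in U'$. Let $B(y,\sigma)$ be a ball of $U$ that contains $x_k$. Cover the compact set $\bar B(y,\kappa\sigma)\setminus U'$ by finitely many balls $B(y',\sigma_{y'})$ with $y'\notin\SA$, and let $\beta$ be the smallest of their constants in Lemma \ref{confine}. Choose $N$ so that $2\Lambda\sigma^2/N\le\beta$ and $\tau/N\le c\sigma_{y'}$ for all these $y'$.

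Divide the subinterval into $N$ equal parts. By Lemma \ref{confine}(a), the iterates and sweeps stay in $\bar B(y,\kappa\sigma)$, and the steps contained in one of the parts have $\sum\gamma_iE_i\le\beta$. Suppose the first iterate of this part is not in $U'$. Then it lies in some $B(y',\sigma_{y'})$. Choose a set that does not contain $y'$. By Lemma \ref{confine}(b), the sum of $\gamma_i$ over the steps of this part that visit that set is at most $\beta/(\kappa\sigma_{y'})^2$. For large $k$ this contradicts (A4), which proves the claim.

\medskip
Apply the claim with $\alpha=1$ to the second half of $[t_k,t_k+T_1]$, and repeat. This shows that the intervals $[t_k,t_k+T_1]$ with $x_k\in U$ cover a half-line. Hence every late interval of length $2\tau\le T_1$ has one half inside such an interval, and so contains a visit to $U_\alpha$. Taking also $2\tau\le T_\alpha$ and using Lemma \ref{confine}(a), we get $\limsup\dist(x_k,\SA\cap\K)\le\kappa\alpha$. Since $\alpha$ is arbitrary, (i) follows. Moreover, for each $\alpha$, all late iterates lie in $U_\alpha$.

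We can therefore split the late steps into consecutive blocks, each starting in a ball $B(y,\sigma)$ of $U_\alpha$ and lasting between $c\sigma/2$ and $c\sigma$. On a block, $\sum\gamma_iE_i\le2\Lambda\sigma^2$, which is at most $4\Lambda\alpha/c$ times its duration. This gives (ii).

Lemma \ref{confine}(a) also gives $\|x_l-x_k\|\le2\kappa\alpha$ for large $k$ and $0\le t_l-t_k\le T_\alpha$. So $\bar x$ is bounded and uniformly continuous, and the Arzel\`a--Ascoli theorem provides convergent subsequences. Let $x(\cdot)$ be a limit path. Fix $s\ge0$ and put $y=x(s)\in\SA\cap\K$. Lemma \ref{confine}(a) shows that $\|x(s+t)-y\|\le\kappa\sigma$ whenever $\sigma\le\sigma_y$ and $0\le t<c\sigma$. Thus
\[
\limsup_{t\downarrow0}\|x(s+t)-x(s)\|/t\le\kappa/c
\]
for every $s$. As $x(\cdot)$ is continuous, it is Lipschitz.

Now let $V$ be given by Theorem \ref{fejer} at $y$, for any small $w\in\T_y$. Take $\sigma\le\sigma_y$ with $\bar B(y,2\kappa\sigma)$ in the domain of $V$. In the windows of Lemma \ref{confine}(a) we have $V(z_i)\le V(x_i)$, by (\ref{descent}) and convexity, and (\ref{taylor}) holds for this $V$. Summing and passing to the limit with (\ref{noise}), we obtain for small $t>0$
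\begin{equation}\label{evi}
V(x(s+t))-V(x(s))\le\int_s^{s+t}\langle\nabla V(x(u)),H(x(u))\rangle\,du .
\end{equation}
If $\dot x(s)$ exists, this gives $\langle w,\dot x(s)-H(y)\rangle\le0$. The same holds for $-w$, so $\Pi_y\dot x(s)=\Pi_yH(y)$. Finally, $\dot x(s)\in\T_y$ unless $s$ is isolated among the times at which the path lies in the stratum of $y$. There are only countably many such $s$. This proves (\ref{ode}).
\end{proof}

\begin{rem}
On an open dense subset of $\SA$, the set $\SA$ coincides locally with one stratum. There (\ref{ode}) is the usual projected ODE on a manifold, and for locally Lipschitz $H$ it determines the limit path until that subset is left. Also, (\ref{evi}) holds for every convex $C^{1,1}$ function that the projections do not increase near $y$. If the $\SA_i$ are convex, the functions $\frac12\|\cdot-z\|^2$ with $z\in\SA$ qualify, and they give the classical inclusion $\dot x\in H(x)-N_{\SA}(x)$.
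\end{rem}

\begin{cor}\label{grad}
In Theorem \ref{main}, let $H=-\nabla g$ with $g$ subanalytic and $C^1$. Then, almost surely on the same event, $g(x_k)$ converges and every cluster point $x$ of the iterates satisfies $x\in\SA$ and $\Pi_x\nabla g(x)=0$.
\end{cor}

\begin{proof}
We follow the usual Lyapunov argument \cite{BHS,DDKL}. Call $x$ critical if $\Pi_x\nabla g(x)=0$. By (F2) there are finitely many critical values. Along limit paths $\frac d{dt}g(x)=-\|\Pi_x\nabla g(x)\|^2$, and $\|\Pi_x\nabla g(x)\|$ is lower semicontinuous by (\ref{verdier}). So $g$ decreases immediately along a limit path that starts at a noncritical point.

Suppose $\liminf g(x_k)<v<v'<\limsup g(x_k)$, with $v$ not a critical value. There are arbitrarily late times at which $g(\bar x)=v$, and after which $g(\bar x)\ge v$ until $v'$ is reached. By uniform continuity, this takes at least a fixed time $\tau>0$. A limit path then starts at level $v$ and has $g\ge v$ on $[0,\tau]$, a contradiction. Hence $g(x_k)$ converges, and $g$ is constant along limit paths. Every cluster point starts a limit path, so it is critical.
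\end{proof}

\begin{cor}\label{lock}
In Theorem \ref{main}, suppose that $\SA\subset\K$, that every sweep visits all the sets, and that the $\gamma_k$ are deterministic with $a_k=o(\gamma_k)$. There is a constant $C$ such that for all large $k_0$, on the event $\{x_{k_0}\in U\}$, conclusions (i)--(iii) hold with conditional probability at least $1-C\sum_{k\ge k_0}a_k^2$, given $\F_{k_0}$.
\end{cor}

\begin{proof}
The claim with $\alpha=1$ and $\tau=T_1/2$ uses Lemma \ref{confine} for a fixed finite family of pairs $(y,\sigma)$, and hence uses (\ref{noise}) for finitely many fields $G$. Assumption (A4) is now deterministic. So, for large $k_0$, the claim holds for all $k\ge k_0$ as soon as $\sum_{i\ge k_0}a_i^2\|M_{i+1}\|^2$ and the quantities $\sup_l|\sum_{i=k_0}^la_i\langle G(z_i),M_{i+1}\rangle|$ are below a fixed threshold. The iterates then return to $U$ infinitely often. The inequalities of Markov and Doob give the bound.
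\end{proof}

The next two examples show that neither the strata nor a tameness assumption can be dispensed with. Both have $\gamma_k=1$ and no noise.

\medskip
\noindent\textbf{Example 3} \textit{(The Strata Depend on the Individual Sets)}: In $\R^2$, let $\SA_1$ be the horizontal axis together with the ray $\R_+(0,1)$. Let $\SA_2$ be the axis together with the ray $\R_+(1,2)$. Take $H\equiv(1,2)$ and $f=P^1\circ P^2$. The wedge between the two rays is invariant under the iteration, and $\|f(x)\|\le2\|x\|/\sqrt5$ on it. So $x_k\to0$ from any point of the wedge. Yet $\SA$ is a line, and the projection of $H$ on it never vanishes. The origin has to be a stratum, although $\SA$ is smooth there.

\medskip
\noindent\textbf{Example 4} \textit{(General Closed Sets)}: This is a variant of the spiral of Bauschke and Noll \cite{BN}. In the complex plane, let $x_k=(1+1/k)\exp(\frac{\mathrm i}2\log k)$ for $k\ge k_0$, with $k_0$ large. Let $\SA_1$ and $\SA_2$ consist of the unit circle together with the odd and the even terms, respectively. The distances $|x_{k+1}-x_k|$ are strictly decreasing and asymptotic to $1/(2k)$. The circle, and the points $x_l$ with $|l-k|\ge3$, are at distance at least $0.6/k$ from $x_k$. Hence $(x_k)$ is generated by (\ref{scheme}) with $H=0$, $a_k=1/k$ and one projection per step. It converges to the circle $\SA$, but its limit paths rotate with speed $1/2$.

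\section{Convex Lyapunov Functions on Subanalytic Sets}

We now prove Theorem \ref{fejer}. If the strata are cones with vertex $y$, then $\frac12\|\cdot-y\|^2$ has a tangent gradient. For the plane curves $v=0$ and $v=u^2$ one can use $\frac12u^2+v^2$. The second coefficient is larger because the gap between the curves closes twice as fast as the origin is approached. In general such rates depend on both position and scale. We first find them for finite sets of points, and then assemble them by an induction that removes one sheet of a stratum at a time.

\subsection{Finite Configurations}

Fix $y\in\Omega$, $L\ge1$, and $r_0>0$ with $\Delta\doteq\bar B(y,r_0/2)\subset\Omega$.

\begin{defn}
A \emph{configuration of level $q$} is a pair of sets $F\subset\Delta$ and $R\subset(0,r_0]$, each with at most $(4n+5)^q$ elements, such that $r_0\in R$. An \emph{$\eps$-motion} of it consists of vectors $w_x\in\T_x$ for $x\in F$, and rates $\chi_r\in[1,L]$ for $r\in R$, such that
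\[
\|w_x-w_{x'}-\chi_r(x-x')\|\le\eps r\qquad\text{whenever }\|x-x'\|\le r .
\]
For $x\in\Delta$, let $\Gamma_q^\eps(x)$ be the set of vectors $w$ such that every configuration of level $q$ containing $x$ has an $\eps$-motion with $w_x=w$.
\end{defn}

\begin{lem}\label{gamma}
\begin{enumerate}[label=(\alph*)]
\item $\Gamma_q^\eps(x)$ is a closed convex subset of $\T_x$. It decreases with $q$ and increases with $\eps$.
\item If $\xi$ is a $\delta$-Lipschitz tangent field, then $\Gamma_q^\eps(x)+\xi(x)\subset\Gamma_q^{\eps+\delta}(x)$.
\item Let $q\ge1$, $w\in\Gamma_q^\eps(x)$ and $0<r\le r_0$. There is $\chi\in[1,L]$ such that
\[
\dist\big(w+\chi(z-x),\Gamma_{q-1}^\eps(z)\big)\le\eps r\qquad\text{for all }z\in\Delta\cap\bar B(x,r).
\]
\item For every $q$ there is $L$ such that, for all $y\in\Omega$ and $\eps>0$, one can choose $r_0$ so that $0\in\Gamma_q^\eps(y)$.
\end{enumerate}
\end{lem}

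\begin{proof}
The $\eps$-motions of a configuration form a closed convex set. Since $r_0\in R$, all the vectors of a motion are within $(L+\eps)r_0$ of each other. So the possible values of $w_x$ also form a closed convex set, and (a) follows. For (b), add $\xi$ to the motion.

(c) For each $z$, the suitable $\chi$ form a closed interval, so it is enough to find one $\chi$ for any two points $z_1,z_2$. Given configurations $\mathcal C_1,\mathcal C_2$ of level $q-1$ containing $z_1,z_2$ respectively, consider the triples $(\chi,w_1,w_2)\in[1,L]\times\R^{2n}$ such that, for $i=1,2$,
\[
\|w_i-w-\chi(z_i-x)\|\le\eps r\quad\text{and}\quad\mathcal C_i\text{ has an $\eps$-motion with value $w_i$ at $z_i$.}
\]
They form a compact convex set. The union of any $2n+2$ such pairs of configurations, together with the point $x$ and the radius $r$, is a configuration of level $q$. It has an $\eps$-motion with $w_x=w$, so the corresponding $2n+2$ convex sets have a common point. By Helly's theorem in $\R^{2n+1}$, all of these sets have a common point $(\chi,w_1,w_2)$. Then $w_i\in\Gamma_{q-1}^\eps(z_i)$, as required.

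(d) Suppose this fails for some $q$. Then for every $L$ there are $y$ and $\eps$ such that, for every small $r_0=t$, some configuration containing $y$ has no $\eps$-motion with $w_y=0$. By (F1) we can choose $y$ and $\eps$ definably in $L$, and then the points $x_a(L,t)$ and radii $r_i(L,t)\le t$ of this configuration definably in $(L,t)$. We allow repetitions and take $x_1=y$. By (F4), the exponents of the functions $r_i(L,\cdot)$ belong to a finite set that does not depend on $L$. Fix $L$ larger than all of them. Then $r_i(t)\sim c_it^{\alpha_i}$ with $1\le\alpha_i\le L$. By (F3) applied to $r_i/t^{\alpha_i}$, we have $t\dot r_i/r_i\to\alpha_i$.

For small $t$ each curve $x_a$ stays in one stratum, so $w_a\doteq t\dot x_a\in\T_{x_a}$. Also $w_1=0$. Each relation $x_a=x_b$, $r_i=r_{i'}$ or $\|x_a-x_b\|\le r_i$ is either true for all small $t$ or false for all small $t$. If $\|x_a-x_b\|\le r_i$, then (F3) applied to $(x_a-x_b)/r_i$ gives
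\[
\frac{w_a-w_b-(t\dot r_i/r_i)(x_a-x_b)}{r_i}\longrightarrow0 .
\]
So for small $t$, the vectors $w_a$ and the rates $\alpha_i$ form an $\eps$-motion with $w_y=0$. This is a contradiction.
\end{proof}

\subsection{Construction of the Function}

For a ball $B$, let $\nu_j(B)$ be the number of connected components of $X^j\cap3B$ that meet $B$. By (F2) these numbers have a common bound $\nu$.

\begin{defn}
Let $B=B(o,\ell)\subset\Delta$, and let $Q$ be a quadratic polynomial. The pair $(B,Q)$ is \emph{$(q,\eps)$-admissible} if
\begin{enumerate}[label=(\Roman*)]
\item for some $0\le j\le n$, we have $\ell\le\eps\rho_j(o)$ and $(n-j)(\nu+1)+\nu_j(B)\le q$;
\item $\dist(\nabla Q(z),\Gamma_q^\eps(z))\le\eps\ell$ for all $z\in B$;
\item $(1-\eps)I\preceq D^2Q\preceq(L+\eps)I$.
\end{enumerate}
\end{defn}

\begin{lem}\label{build}
There are constants $\eps_q>0$ and $\Lambda_q$, depending only on $q$, $L$ and the stratification, with the following property. If $(B,Q)$ is $(q,\eps)$-admissible and $\eps\le\eps_q$, then there is a $C^{1,1}$ function $V$ on $\frac12B$ with tangent gradient such that
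\[
\tfrac12I\preceq D^2V\preceq\Lambda_qI,\qquad|V-Q|\le\eps\ell^2/1000 .
\]
\end{lem}

\begin{proof}
We use induction on $q$. If (I) holds with $j=n$, then $B$ lies in an open stratum and we take $V=Q$. This covers $q=0$. So let $j<n$ and $q\ge1$.

Below, $C$ and the constants in $O(\cdot)$ depend only on $q$, $L$ and the stratification, and $\eps$ is small in terms of these. We measure lengths and gradients in units of $\ell$, and values of functions in units of $\ell^2$. Hessians and Lipschitz constants of vector fields are unchanged, and now $\ell=1$ and $\rho_j(o)\ge1/\eps$. Put
\[
A=D^2Q,\qquad\eta=\eps^{2/3},\qquad\lambda=1/\log(1/\eps),\qquad\delta=\lambda^{1/4}.
\]
In Steps 1--3 we assume that there is a point $p_0\in X^j\cap\frac34B$, and write $\Pi=\Pi_{p_0}$. The other case is treated at the end of Step 3.

\medskip
\noindent\textit{Step 1: One sheet.} The set $X^j\cap20B$ is a closed submanifold of $20B$. By (\ref{verdier}), $\|\Pi_p-\Pi_{p'}\|\le C\eps\|p-p'\|$ on it. So $\Pi$ maps it to $\T_{p_0}$ by a local diffeomorphism that almost preserves lengths. Lifting segments, we see that each point of $X^j\cap B$ lies on a unique \emph{sheet}, by which we mean a $C^1$ graph contained in $X^j\cap20B$ over the disc of radius $4$ about $\Pi o$. (For $j=0$, a sheet is a point.) Sheets have slope at most $C\eps$, and are open and closed in $X^j$ within $3B$. Two points of one sheet that lie in a ball $B'\subset B$ are joined within $3B'$ by the lift of a segment. Hence $\nu_j(B')$ is the number of sheets meeting $B'$.

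Let $\Sigma$ be the sheet through $p_0$. Integrating along lifted segments, we get for $p,p'\in\Sigma$
\begin{equation}\label{flat}
\|\Pi_p^\perp(p'-p)\|\le C\eps\|p'-p\|^2,\qquad\|\Pi^\perp(p'-p)\|\le C\eps\|p'-p\| .
\end{equation}
By (L), a vector $e\in\T_p$ with $p\in\Sigma$ and $\|e\|=O(1)$ extends to a $C\eps$-Lipschitz tangent field. So Lemma \ref{gamma}(b) gives, for all $z\in B$, $v\in\R^n$, $i\ge0$ and $\eps'>0$,
\begin{equation}\label{free}
\dist\big(v+e,\Gamma_i^{\eps'+C\eps}(z)\big)\le\dist\big(v,\Gamma_i^{\eps'}(z)\big)+C\eps\|z-p\| .
\end{equation}

For $p\in\Sigma\cap B$, write $\nabla Q(p)=w(p)+b(p)$ with $w(p)=\Pi_p\nabla Q(p)$. By (II), $\|b(p)\|\le\eps$, and $w(p)$ differs from an element of $\Gamma_q^\eps(p)$ by a vector of $\T_p$ of length at most $\eps$. Hence (\ref{free}) with $z=p$ gives
\begin{equation}\label{win}
w(p)\in\Gamma_q^{C\eps}(p).
\end{equation}
Let $p'\in\Sigma\cap B$. Lemma \ref{gamma}(c) with $r=\|p'-p\|$, together with (\ref{flat}), shows that $\|\Pi_{p'}^\perp w(p)\|\le C\eps\|p'-p\|$. Therefore
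\begin{align*}
b(p')-b(p)&=\Pi_{p'}^\perp w(p)+(\Pi_{p'}^\perp-\Pi_p^\perp)b(p)+\Pi_{p'}^\perp A(p'-p)\\
&=\Pi^\perp A\Pi(p'-p)+O(\eps\|p'-p\|).
\end{align*}
Take $p=p_0$ and let $\Pi(p'-p_0)$ run through the vectors of length $1/5$ in $\T_{p_0}$. Since $\|b\|\le\eps$, this gives the first of the following bounds, and the second follows from it:
\begin{equation}\label{blip}
\|\Pi^\perp A\Pi\|\le C\eps,\qquad\|b(p')-b(p)\|\le C\eps\|p'-p\| .
\end{equation}
In particular $w$ is $C$-Lipschitz on $\Sigma\cap B$.

\medskip
\noindent\textit{Step 2: A slowly varying rate.} Let $G=\frac23B\setminus\Sigma$, $d(x)=\dist(x,\Sigma)$ and $G_0=\{x\in G:d(x)\le2\eta\}$. For $x\in G_0$, choose a nearest point $p(x)\in\Sigma\cap B$. Let $\mathcal I(x)$ be the closed interval of those $\chi\in[1,L]$ for which, with $p=p(x)$,
\begin{equation}\label{interval}
\dist\big(w(p)+\chi(z-p),\Gamma_{q-1}^\lambda(z)\big)\le\lambda d(x)\qquad\text{for all }z\in B(x,d(x)).
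\end{equation}
We abbreviate $d(x),d(x'),p(x),p(x')$ to $d,d',p,p'$.

\medskip
\noindent\textit{Claim:} If $x,x'\in G_0$ and $\|x-x'\|\le\eps^{-1/2}\min\{d,d'\}$, then $\mathcal I(x)\cap\mathcal I(x')\ne\emptyset$.

\medskip
\noindent\textit{Proof.} Say $d\le d'$, and put $r=4\eps^{-1/2}d\le8\eps^{1/6}$. The ball $\bar B(p,r)$ contains $\bar B(x,d)$ and $\bar B(x',d')$, and hence $p'$. By (\ref{win}) and Lemma \ref{gamma}(c), there is $\chi\in[1,L]$ such that $w(p)+\chi(z-p)$ is within $C\eps r$ of $\Gamma_{q-1}^{C\eps}(z)$ for all $z\in\bar B(p,r)$. As $C\eps r\le\lambda d$, we have $\chi\in\mathcal I(x)$. The case $z=p'$ shows that the bounded vector
\[
w(p')-w(p)-\chi(p'-p)
\]
is within $C\eps r$ of $\T_{p'}$. Adding it to $w(p)+\chi(z-p)$ gives $w(p')+\chi(z-p')$. So (\ref{free}) shows that $\chi\in\mathcal I(x')$ too, which proves the claim.

\medskip
Since $d(\cdot)$ is $1$-Lipschitz, $J(x,x')\doteq\log(1+\|x-x'\|/\min\{d,d'\})$ is a metric on $G_0$, the distance ratio metric \cite{Vuorinen}. Define
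\[
\chi(x)=\sup_{x'\in G_0}\big\{\min\mathcal I(x')-2L\lambda J(x,x')\big\}.
\]
Clearly $\chi(x)\ge\min\mathcal I(x)$. Each term in the supremum is at most $\max\mathcal I(x)$. This is evident if the two intervals meet; otherwise $J(x,x')>1/(2\lambda)$ by the claim, and the term is negative. Thus
\begin{equation}\label{slow}
\chi(x)\in\mathcal I(x),\qquad|\chi(x)-\chi(x')|\le2L\lambda J(x,x').
\end{equation}

\medskip
\noindent\textit{Step 3: Local quadratic models.} Let $\theta(t)$ be the continuous function that equals $1$ for $t\le\eps^{5/6}$, equals $0$ for $t\ge\eta$, and is affine in $\log t$ in between. Its slope there is $-6\lambda$. For $x\in G_0$ put
\[
N_x=\Pi^\perp(\chi(x)I-A)\Pi^\perp,\qquad R_x(z)=-\langle b(p),z-p\rangle+\tfrac12\langle N_x(z-p),z-p\rangle ,
\]
and $Q_x=Q+\theta(d(x))R_x$. For $x\in G\setminus G_0$ put $Q_x=Q$. With $r(x)\doteq\min\{d(x),\eta\}$, the following hold for $x\in G$ and $z\in B(x,r(x))$:
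\begin{gather}
(1-C\eps)I\preceq D^2Q_x\preceq(L+C\eps)I,\qquad|Q_x(z)-Q(z)|\le C\eta^2,\label{m1}\\
\dist\big(\nabla Q_x(z),\Gamma_{q-1}^{2\lambda}(z)\big)\le2\lambda r(x),\label{m2}\\
|Q_x(z)-Q_{x'}(z)|\le C\lambda r(x)^2\qquad\text{if }x'\in G,\ \|x-x'\|\le r(x)/2 .\label{m3}
\end{gather}

The Hessian of $Q_x$ has off-diagonal blocks $O(\eps)$ by (\ref{blip}). Its diagonal blocks are convex combinations of those of $A$ and $\chi(x)I$. Also $|R_x(z)|\le C(\eps d+d^2)$. This gives (\ref{m1}).

For (\ref{m2}), by convexity it suffices to check $Q$ when $\theta(d)<1$, and $Q+R_x$ when $\theta(d)>0$. In the first case $r(x)\ge\eps^{5/6}$, so $\eps\le\lambda r(x)$ and (II) applies. In the second case $r(x)=d$, and by (\ref{blip})
\[
\nabla(Q+R_x)(z)=w(p)+\chi(x)(z-p)+\Pi(A-\chi(x)I)\Pi(z-p)+O(\eps d).
\]
The third term is within $C\eps d$ of $\T_p$. So (\ref{m2}) follows from (\ref{interval}), (\ref{slow}) and (\ref{free}).

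In (\ref{m3}) we may assume that $d$ or $d'$ is less than $\eta$. Then $x,x'\in G_0$, the numbers $d,d',r(x)$ are comparable, and $\|p-p'\|\le3d$. By (\ref{flat}) and (\ref{blip}),
\begin{equation}\label{lin}
\langle b(p'),z-p'\rangle-\langle b(p),z-p\rangle=\langle b(p')-b(p),z-p'\rangle-\langle b(p),p'-p\rangle=O(\eps d^2).
\end{equation}
Moreover $\|N_x-N_{x'}\|\le C\lambda$ by (\ref{slow}), and $\|\Pi^\perp(p-p')\|\le C\eps d$. Hence $|R_x(z)-R_{x'}(z)|\le C\lambda d^2$. Finally $|\theta(d)-\theta(d')|\le C\lambda$, and if this difference is nonzero, then $d\ge\eps$ and $|R_x(z)|\le Cd^2$. This proves (\ref{m3}).

If $X^j$ misses $\frac34B$, we set $\Sigma=\emptyset$, $G=\frac23B$, $r(x)=\eta$ and $Q_x=Q$. Then (\ref{m1})--(\ref{m3}) hold by (II) and (III).

\medskip
\noindent\textit{Step 4: The induction hypothesis.} Let $s(x)=\delta r(x)$, which is $\delta$-Lipschitz, and $B_x=B(x,s(x))$. Put
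\[
\tilde Q_x=Q_x-\tfrac\delta4\|\cdot-x\|^2 .
\]
The pair $(B_x,\tilde Q_x)$ is $(q-1,\delta)$-admissible. Condition (III) follows from (\ref{m1}). Condition (II) follows from (\ref{m2}), because
\[
2\lambda r(x)+\tfrac\delta2s(x)=(2\delta^3+\tfrac\delta2)s(x)\le\delta s(x).
\]
If $\Sigma\ne\emptyset$, then $B_x\subset B$ misses one of the sheets. So $\nu_j(B_x)<\nu_j(B)$, and (I) holds with the same $j$. If $\Sigma=\emptyset$, then $\rho_{j+1}(x)\ge1/12\ge r(x)$, and (I) holds with $j+1$ since $\nu_{j+1}(B_x)\le\nu$.

For small $\eps$ we have $\delta\le\eps_{q-1}$. The induction hypothesis then gives functions $V_x$ on $\frac12B_x$, with tangent gradients, such that
\[
\tfrac12I\preceq D^2V_x\preceq\Lambda_{q-1}I,\qquad|V_x-\tilde Q_x|\le\tau_x\doteq\delta s(x)^2/1000 .
\]
The error in (\ref{m3}) is $C\delta^2s(x)^2\le\tau_x$. So for every $z\in G\cap\frac12B_x$,
\begin{equation}\label{dip}
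\big|V_x-Q_z+\tfrac\delta4\|\cdot-x\|^2\big|\le2\tau_x\qquad\text{on }\tfrac12B_x .
\end{equation}
Evaluating at $z$, we find
\begin{equation}\label{inout}
\begin{aligned}
V_x(z)&\ge Q_z(z)-6\tau_x&&\text{if }\|z-x\|\le s(x)/8,\\
V_x(z)&\le Q_z(z)-13\tau_x&&\text{if }\|z-x\|\ge s(x)/4 .
\end{aligned}
\end{equation}
By (\ref{dip}), $V_x-Q_z$ is $O(\tau_x)$ on $\frac12B_x$, and its Hessian is bounded. Taylor's formula with increments of length $\sqrt{\tau_x}$ therefore gives
\begin{equation}\label{landau}
\|\nabla V_x(z)-(\nabla Q_z)(z)\|\le C\sqrt{\tau_x}\qquad\text{if }\|z-x\|\le s(x)/4 .
\end{equation}

\medskip
\noindent\textit{Step 5: Gluing.} Choose a maximal set $Z\subset G$ for which the balls $\frac1{20}B_x$, $x\in Z$, are disjoint. Since $s$ is $\delta$-Lipschitz, intersecting balls $B_x$ have radii within a factor $1.1$. It follows that the balls $\frac18B_x$, $x\in Z$, cover $G$, and that the balls $B_x$, $x\in Z$, are locally finite in $G$ with overlap at most $C$. For $z\in\frac12B\setminus\Sigma$, define $V(z)$ as the unique solution of
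\begin{equation}\label{glue}
\sum_{x\in Z:\ z\in\frac12B_x}t_x^3=1,\qquad t_x\doteq\Big(\frac{V_x(z)-V(z)}{\tau_x}\Big)_+ .
\end{equation}
Then $\max_x(V_x(z)-\tau_x)\le V(z)\le\max_xV_x(z)$. Choose $x_*\in Z$ with $z\in\frac18B_{x_*}$. By (\ref{dip}) and (\ref{inout}),
\begin{equation}\label{value}
|V(z)-Q_z(z)|\le7\tau_{x_*}.
\end{equation}
Since $7\tau_{x_*}<13\tau_x$, (\ref{inout}) shows that $t_x=0$ whenever $\|z-x\|\ge s(x)/4$. So near any given point, (\ref{glue}) involves a fixed finite family of the $V_x$. By the implicit function theorem, $V$ is locally a $C^2$ function of them. Differentiating (\ref{glue}) gives
\[
\nabla V=\sum_x\mu_x\nabla V_x,\qquad D^2V=\sum_x\mu_xD^2V_x+\frac2\omega\sum_x\frac{t_x}{\tau_x^2}(\nabla V_x-\nabla V)^{\otimes2},
\]
where $\omega=\sum_xt_x^2/\tau_x$ and $\mu_x=t_x^2/(\omega\tau_x)$. The $\mu_x$ are nonnegative and sum to one. So $\nabla V$ is tangent and $D^2V\succeq\frac12I$. The $\tau_x$ that occur are comparable and $\sum t_x^2\ge1$, so (\ref{landau}) bounds the last term by a constant. This defines $\Lambda_q$. By (\ref{m1}) and (\ref{value}),
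\[
|V-Q|\le C\eta^2=C\eps^{4/3}\le\eps/1000 .
\]

It remains to extend $V$ across $\Sigma$, where we set $V=Q$. For $z\notin\Sigma$ with $d(z)\le\eps^{5/6}$ and $p=p(z)$, (\ref{value}) and (\ref{landau}) give
\begin{equation}\label{near}
V(z)=Q(z)-\langle b(p),z-p\rangle+O(d(z)^2),\qquad\nabla V(z)=w(p)+O(d(z)).
\end{equation}
The first formula also holds on $\Sigma$, with $p=z$. Let $p_1\in\Sigma\cap\frac12B$. The identity in (\ref{lin}) yields
\[
V(z)=Q(z)-\langle b(p_1),z-p_1\rangle+O(\|z-p_1\|^2).
\]
So $V$ is differentiable at $p_1$, with gradient $w(p_1)\in\T_{p_1}$.

The gradient is Lipschitz near $\Sigma$. If $\|z-z'\|<\max\{d(z),d(z')\}$, the segment from $z$ to $z'$ misses $\Sigma$ and the Hessian bound applies. Otherwise we use (\ref{near}) and the Lipschitz continuity of $w$. Since $\Sigma$ has measure zero, the Hessian bounds hold almost everywhere on $\frac12B$.
\end{proof}

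\begin{proof}[Proof of Theorem \ref{fejer}]
Let $q=(n+1)(\nu+1)$. Take $L$ from Lemma \ref{gamma}(d) for level $q+1$, and then $\eps=\eps_q$ and $\Lambda_q$ from Lemma \ref{build}. None of these depends on $y$ or $r_0$. Given $y$, choose $r_0$ so that $0\in\Gamma_{q+1}^{\eps/2}(y)$. By (L) and Lemma \ref{gamma}(b), $\Gamma_{q+1}^\eps(y)$ contains an open ball $O$ about the origin of $\T_y$.

Let $w\in O$ and $\ell\le\min\{\eps,r_0/2\}$. Lemma \ref{gamma}(c) with $r=\ell$ provides $\chi\in[1,L]$ such that
\[
Q(z)=\langle w,z-y\rangle+\tfrac\chi2\|z-y\|^2
\]
satisfies (II) on $B(y,\ell)$. Condition (I) holds with $j=0$, and (III) is clear. Lemma \ref{build} gives a function $V$ on $B(y,\ell/2)$. Since $V-Q=O(\ell^2)$ has a bounded Hessian, $\|\nabla V(y)-w\|\le C\ell$.

Consider the set of all vectors $\nabla V(y)$, where $V$ is defined near $y$, has a tangent gradient and satisfies $\frac12I\preceq D^2V\preceq\Lambda_qI$. It is a convex subset of $\T_y$. Letting $\ell\to0$ shows that its closure contains $O$, so it contains $O$ itself. Multiplying the functions by $2$ proves the theorem, with $\Lambda=2\Lambda_q$.
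\end{proof}

\section{Conclusions}

Projections onto subanalytic sets share local convex Lyapunov functions, and this is enough for the ODE method. Three questions are not answered here.

\begin{enumerate}[label=(\roman*)]
\item \textit{Leaving a stratum}: Equation (\ref{ode}) can have several solutions at a lower dimensional stratum, and it does not say whether the path stays there. Accordingly, Corollary \ref{grad} gives stationarity only along the stratum. Example 3 shows that the answer depends on more than $\SA$ and $H$. It would be useful to know which solutions are selected by nondegenerate noise.

\item \textit{Rates}: The constants in Lemma \ref{build} deteriorate very quickly with $q$, and the radius in Theorem \ref{fejer} depends on the point. Finite time bounds for classes such as Example 2 would call for explicit functions $V$.

\item \textit{Other tame sets}: The proofs use only (F1)--(F4) and (L). They therefore apply in any polynomially bounded o-minimal structure on the real field \cite{Miller,NV}. Property (F4) can fail once the exponential function is allowed, and our argument does not cover that case.
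\end{enumerate}

\end{document}
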